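# Bounds on the idle time of pumped-storage plants in constrained hydrothermal networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Hydrothermal optimization; Pumped storage; State constraints; Smooth transition

**Abstract.** We consider pumped-storage plants in an arbitrary river network with reservoir limits and constant discharge limits. For fixed heads and constant inflows, we prove that an optimally operated plant can reverse between pumping and generating only on intervals where the total variation of demand and price reaches an explicit, sharp threshold. Neither strict convexity nor a constraint qualification is required. Under a non-resonance condition and a no-tie condition, we prove a bound of the same kind for variable heads, Lipschitz inflows and Lagrangians with a kink along $z'=f(t,z)$. When demand and price are continuous and of bounded variation, these bounds give a minimum idle time, and shorter changeover constraints are redundant. In a cascade of two plants, no modulus of continuity of the demand weaker than Lipschitz guarantees a uniform idle time.

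## 1. Introduction

The subject of this paper is the passage of a hydro-plant from pumping to generating. Bayón, Grau, Ruiz and Suárez [1] studied one pumped-storage plant coupled to a thermal equivalent, with fuel cost

$$F(z)=\int_0^T\Psi[P_d(t)-H(t,z(t),z'(t))]\,dt,\qquad z(0)=0,\quad z(T)=b. \tag{1.1}$$

Here $P_d$ is the demand, $z$ the discharged volume and $H$ the hydraulic power. Lifting water takes more energy than releasing it yields, so the Lagrangian $L$ has a kink at $z'=0$. They obtained the following result, which they named *smooth transition*.

**Theorem 1** ([1, Theorem 4]). *Suppose that $L$ and $L_z$ are continuous, and that $L_{z'}$ is strictly increasing in $z'$ and continuous except for a jump at $z'=0$. If $q$ is a piecewise $C^1$ minimizer of (1.1), then $q'$ changes sign only by vanishing on an interval, and it does so continuously.*

They closed by proposing the study of kinks along an equation $z'=f(t,z)$.

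A real machine needs time to reverse, and scheduling models describe its modes with discrete variables (see [2]). Theorem 1 suggests that the optimum may respect a changeover time without being forced to. However, it gives no length for the idle interval, and it concerns one plant without constraints.

Later work of the same authors [3] gives necessary conditions and a descent algorithm for non-smooth hydrothermal problems. For a single store, operation is described by a shadow price of the stock [4,5]. Convex reformulations and exact relaxations of the rule against *simultaneous* charging and discharging are studied in [6,7]. The closest general regularity result that we know is that of Hager [8], who proved Lipschitz continuity of controls and multipliers in convex problems under coercivity and linear independence of the active constraints.

Both of these assumptions fail in hydraulic networks. If production is linear on each side of the kink, the cost is not strictly convex in the discharges. If a plant stands idle beside a full reservoir without inflow, the active conditions are dependent. Moreover, the value of water changes whenever a reservoir is at a limit, and this can reverse a plant while the price hardly moves.

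We prove the following for any network with reservoir limits and constant discharge limits.

- For fixed heads and constant inflows, a reversal requires an explicit amount of variation in the data (Theorem 2). The constant is sharp and does not involve the reservoir sizes.
- Under hypotheses (H1) and (H2) below, a bound of the same kind holds for all local minimizers with variable heads, Lipschitz inflows and kinks along $z_j'=f_j(t,z)$ (Theorem 3). This answers the question of [1] for Lipschitz $f$, away from resonance.
- Total variation cannot be replaced by oscillation, nor by any non-Lipschitz modulus of continuity (Theorem 4).

The proofs use no multipliers. We decompose the *acceleration* of a regularized schedule into circuits of the network and test Euler's equation on each circuit. The decomposition is due to Rockafellar [9]. Its use for sensitivity bounds in static network problems goes back to Granot and Veinott [10], and the independence of such bounds from the curvature of the costs is akin to Stewart's bound for scaled projections [11].

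## 2. Mathematical statement of the problem

There are $n$ hydro-plants, and $z_j(t)$ is the volume discharged by plant $j$ up to time $t$. The reservoir volumes are

$$S(t)=S^0+\int_0^t\iota(s)\,ds-Az(t),$$

where the net inflow $\iota$ is Lipschitz and $A$ is any real matrix. In a river network, $A_{ij}$ is $1$ if plant $j$ draws from reservoir $i$, $-1$ if it discharges into it, and $0$ otherwise. The admissible set, assumed nonempty, is

$$\Theta=\{z\text{ Lipschitz}\mid z(0)=0,\ z(T)=b,\ m_j\le z_j'\le M_j,\ S_i^{\min}\le S_i\le S_i^{\max}\}.$$

We fix a compact set $Z$ containing all values of admissible functions. The problem $(P)$ is

$$\min_{z\in\Theta}F(z)=\min_{z\in\Theta}\int_0^T\rho(t)\Psi(P(t))\,dt,\qquad P=P_d-\sum_jH_j(t,z,z_j'). \tag{2.1}$$

The functions $P_d$ and $\log\rho$ have bounded variation. The function $\Psi$ is $C^2$, with $\Psi'>0$ and $\Psi''\ge0$, near the interval

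$$\mathcal I=\Big[\inf P_d-\max\sum_jH_j,\ \ \sup P_d-\min\sum_jH_j\Big].$$

The choice $\rho=1$ gives the hydrothermal problem. The choice $\Psi(P)=P$ gives a producer who sells at the market price $\rho$. For an open interval $J\subset(0,T)$ we set

$$V(J)=\operatorname{Var}(\log\rho;J)+\beta\operatorname{Var}(P_d;J),\qquad \beta=\max_{\mathcal I}\Psi''/\Psi'. \tag{2.2}$$

Variations of functions defined almost everywhere are essential variations. We study two classes of plants.

**(F) Fixed head.** The inflow is constant. Each $H_j=H_j(v)$ is concave and increasing on $\mathbb R$, with slopes at most $\bar h_j$. Its left and right derivatives at $0$ are $h_j^-\ge h_j^+>0$. We put $f_j=0$.

**(V) Variable head.** We have

$$H_j(t,z,v)=R_j(t,z,v)-w_j(t,z)\,|v-f_j(t,z)|, \tag{2.3}$$

where $R_j$ is concave in $v$ and $w_j\ge0$. The functions $R_j,\partial_vR_j,w_j,f_j$ are Lipschitz for $(t,z)\in[0,T]\times Z$ and $v$ near $[m_j,M_j]$.

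The production function of [1] has the form $h^+(t,z)v$ for $v>0$ and $h^-(t,z)v$ for $v<0$. It corresponds to $R=(h^++h^-)v/2$, $w=(h^--h^+)/2$ and $f=0$.

We call $q\in\Theta$ *optimal* if it is a local minimizer in the uniform norm. A global minimizer exists by Tonelli's theorem. In case (F) the problem is convex, so every optimal $q$ is a global minimizer.

**Definition 1.** Plant $j$ *pumps*, *idles* or *generates* according as $q_j'-f_j(t,q)$ is negative, zero or positive. It *reverses on $J$* if it pumps on a subset of $J$ of positive measure and generates on another such subset.

**Definition 2.** A *circuit* is a nonzero vector $c$ of minimal support in one of the subspaces $\{e\mid (Ae)_i=0\ \forall i\in I\}$, normalized by $\max_l|c_l|=1$. Here $I$ is any set of reservoirs, possibly empty.

There are finitely many circuits. In a river network they are simple paths and cycles, with entries $0,\pm1$. We use the conformal decomposition theorem [9]: every vector $u$ in one of these subspaces can be written as

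$$u=\sum_k\alpha_kc^k,\qquad \alpha_k>0,\qquad c^k_l\ne0\ \Rightarrow\ c^k_lu_l>0, \tag{2.4}$$

with at most $n$ circuits $c^k$ of that subspace.

In case (F) we define

$$G_j=\max_{c:\ c_j\ne0}\ \frac1{|c_j|}\sum_{l\ne j}|c_l|\,\bar h_l. \tag{2.5}$$

In a river network, $G_j$ is the largest total slope of the other plants on a circuit through $j$. It vanishes for a hydraulically isolated plant.

Case (V) requires two hypotheses. The first concerns the following equations in $v\in\mathbb R^n$:

$$v_j=f_j(t,z),\qquad v_j=m_j,\qquad v_j=M_j,\qquad (Av)_i=\iota_i(t). \tag{2.6}$$

**(H1) No resonance on $J$.** Each subfamily of (2.6) is solvable either for every $(t,z)\in J\times Z$ or for none.

This always holds when $f$ and $\iota$ are constant, whatever the dependencies among the equations. If $f$ is constant and $\iota$ is analytic on $[0,T]$, it holds on the intervals between finitely many instants. For one plant without reservoir limits, it holds if $m<f<M$.

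**(H2) No ties.** Either $\Psi$ is affine, or there is $\delta>0$ such that every circuit $c$ has one of the following properties:

- (a) $c_l\ne0$ for some $l$ such that $R_l+\delta v^2/2$ is concave in $v$;
- (b) $\big|\sum_lc_l\,[\partial_vR_l(t,z,v_l)+s_lw_l(t,z)]\big|\ge\delta$ for all $(t,z)$, all $v_l\in[m_l,M_l]$ and all $|s_l|\le1$.

Property (a) holds on every network if all plants have strongly concave production, as with quadratic losses. Property (b) holds for any number of unbranched rivers if $\partial_vR_l-w_l>0$, since the nonzero entries of a circuit then have the same sign.

## 3. Regularization of the problem

In this section $q$ is optimal, $J$ is an open interval and $J_0\subset J$ is a compact interval. We assume either (F), or (V) with (H1) on $J$ and (H2).

For small $\varepsilon>0$, let $P_d^\varepsilon$ and $\log\rho^\varepsilon$ be mollifications of $P_d$ and $\log\rho$. In case (F), let $H_j^\varepsilon$ be a mollification of $H_j$, minus $\varepsilon e^{-v}$. In case (V), let

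$$H_j^\varepsilon=R_j-w_j\varphi_\varepsilon(v-f_j)-\varepsilon v^2,\qquad 
\varphi_\varepsilon(x)=\begin{cases}|x|,&|x|\ge\varepsilon,\\ (x^2+\varepsilon^2)/(2\varepsilon),&|x|<\varepsilon.\end{cases}$$

Let $F^\varepsilon$ be the integral (2.1) over $J_0$ with these data.

The *competitors* are the admissible functions equal to $q$ outside $J_0$. In case (V) we also require them to lie in a fixed closed ball about $q$ on which $q$ minimizes $F$. Let $z^\varepsilon$ be a competitor that minimizes

$$F^\varepsilon(z)+\chi\int_{J_0}|z-q|^2dt,$$

where $\chi=0$ in case (F) and $\chi=1$ in case (V). It exists by Tonelli's theorem. We write $L^\varepsilon$ for the Lagrangian of this functional.

On the competitors, $F^\varepsilon$ converges uniformly to the original integral over $J_0$, which $q$ minimizes. Therefore

$$\chi\int_{J_0}|z^\varepsilon-q|^2dt\le F^\varepsilon(q)-F^\varepsilon(z^\varepsilon)\longrightarrow0. \tag{3.1}$$

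In case (V) it follows that $z^\varepsilon\to q$ uniformly and $(z^\varepsilon)'\to q'$ weakly. In particular, the restriction to the ball is inactive for small $\varepsilon$.

By (H1), which is automatic in case (F), and by compactness, there is $\theta>0$ with the following property. If some vector satisfies a subfamily $I$ of (2.6) with errors at most $\theta$ at one point of $J_0\times Z$, then $I$ is solvable at every point. Applying the pseudoinverse to the right-hand sides gives a solution $v^I(t,z)$. Its Lipschitz constant depends only on $A$ and on the Lipschitz constants of $f$ and $\iota$. We take $\varepsilon<\theta$.

In the rest of this section we write

$$z=z^\varepsilon,\qquad v=z',\qquad \pi=\rho^\varepsilon\Psi'(P),\qquad h_j=\partial_vH_j^\varepsilon(t,z,v_j),$$

where $P$ is the regularized thermal power. Thus $L_v^\varepsilon=-\pi h$ along $z$.

**Lemma 1.** *The function $v$ is Lipschitz on $J_0$.*

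**Proof.** The constants in this proof may depend on $\varepsilon$. Let $B\subset J_0$ be a short interval, let $t_0\in B$, and let $\bar v$ be the mean of $v$ on $B$. Let $I$ consist of the equations in (2.6), other than those of the form $v_j=f_j$, that $\bar v$ satisfies at $t_0$ with error at most $\theta$. Then $v^I$ depends only on $t$. Put

$$\tilde v(t)=\bar v+v^I(t)-\frac1{|B|}\int_Bv^I=\bar v+O(|B|).$$

Let $\tilde z$ equal $z$ outside $B$ and have derivative $\tilde v$ in $B$.

We check that $\tilde z$ is admissible. If $I$ contains a bound for $v_j$, then $\tilde v_j=\bar v_j\in[m_j,M_j]$. Otherwise $\bar v_j$ is more than $\theta$ away from both bounds, so $\tilde v_j$ respects them. If $I$ contains the equation of reservoir $i$, its new volume has constant derivative on $B$. Otherwise that derivative has constant sign. In both cases the volume is monotone between two admissible end values.

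The Lagrangian $L^\varepsilon$ is Lipschitz in $z$ and strongly convex in $v$, and $L^\varepsilon_v$ is Lipschitz. Comparing $z$ with $\tilde z$ gives, for some $\gamma>0$,

$$\gamma\int_B|v-\tilde v|^2\le C\int_B|z-\tilde z|-\int_BL_v^\varepsilon(t,z,\tilde v)\cdot(v-\tilde v)\le C|B|\int_B|v-\tilde v|.$$

For the last inequality, note that $L_v^\varepsilon(t,z,\tilde v)$ is constant on $B$ up to $O(|B|)$, that $\int_B(v-\tilde v)=0$, and that $|z-\tilde z|\le\int_B|v-\tilde v|$.

By the Cauchy–Schwarz inequality, the mean of $|v-\tilde v|$ on $B$ is $O(|B|)$. Hence so is the mean of $|v-\bar v|$. Campanato's criterion [12] states that a function with this property on all short intervals is Lipschitz. $\square$

The next estimates are uniform in $\varepsilon$. Let $\beta_\varepsilon\to\beta$ be upper bounds for $\Psi''/\Psi'$ on the regularized range of $P$, and put

$$\sigma=|(\log\rho^\varepsilon)'|+\beta_\varepsilon|(P_d^\varepsilon)'|.$$

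Then

$$\limsup_{\varepsilon\to0}\int_{J_0}\sigma\,dt\le V(J). \tag{3.2}$$

From now on, $C$ denotes constants that depend only on $A$, $m$, $M$, $\delta$, $\beta$, positive upper and lower bounds for $\rho\Psi'$, and the bounds and Lipschitz constants of $R_j,\partial_vR_j,w_j,f_j,\iota$. They do not depend on $\varepsilon$, $\theta$, $b$ or the reservoir limits.

**Lemma 2.** *For small $\varepsilon$, the following hold almost everywhere on $J_0$.*

*(i) In case (F), $|h_j'|\le(h_j+G_j^\varepsilon)\,\sigma$, where $G_j^\varepsilon\to G_j$.*

*(ii) In case (V), $|(\log\pi)'|+|h_j'|\le C(1+\sigma)$. If $R_j+\delta v^2/2$ is concave, then also $|v_j'|\le C(1+\sigma)$.*

**Proof.** At an interior time when $S_i$ is at a limit we have $S_i'=0$. Hence $S_i''=0$ at almost every such time. Fix an interior time $t$ at which this holds for every reservoir at a limit, and at which $v$, $h$, $\pi$, $P$, $\iota$ and $f(\cdot,z(\cdot))$ are differentiable. Put $a=(\log\pi)'(t)$ and

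$$E=\{e\mid e_j=0\text{ if }v_j(t)\text{ is at a bound},\quad (Ae)_i=0\text{ if }S_i(t)\text{ is at a limit}\}.$$

Below, $\kappa$ denotes a constant that is $0$ in case (F) and of type $C$ in case (V).

*Step 1: Euler's equation on $E$.* Let $e\in E$, and let $\phi$ be smooth and supported near $t$. Adding a small multiple of $\phi e$ to $z$ leaves the constraints active at $t$ unchanged. The other constraints are slack near $t$, because $v$ is continuous. The variation is therefore admissible with either sign, and

$$\Big|\int\pi\,(h\cdot e)\,\phi'\Big|\le\kappa|e|\int|\phi|.$$

The right-hand side comes from the Lipschitz constant of $L^\varepsilon$ in $z$ near the trajectory. Thus $\pi h\cdot e$ is $\kappa|e|$-Lipschitz near $t$. Dividing its derivative by $\pi$ gives

$$|h'\cdot e+a\,h\cdot e|\le\kappa|e|\qquad\forall e\in E. \tag{3.3}$$

*Step 2: removing the motion of the kinks and the inflows.* In case (F), put $v^0=0$. In case (V), let $I$ be the family of equations (2.6) that $v(t)$ satisfies with error at most $\varepsilon$, and put $v^0(s)=v^I(s,z(s))$. This family contains the equation of every active bound and of every reservoir at a limit. In both cases, therefore,

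$$u=(v-v^0)'(t)\in E.$$

We claim that

$$h_j'=-d_ju_j+r_j,\qquad P'=(P_d^\varepsilon)'-h\cdot u+r_0,\qquad d_j\ge0,\quad |r_0|,|r_j|\le\kappa, \tag{3.4}$$

and that $d_j\ge\delta$ if $R_j+\delta v^2/2$ is concave. In case (F) this is the chain rule.

In case (V), write $h_j(s)=\Gamma_j(s,v_j(s)-v_j^0(s))$, where

$$\Gamma_j(s,x)=\partial_vH_j^\varepsilon(s,z(s),v_j^0(s)+x).$$

If $I$ contains $v_j=f_j$, the factor $\varphi_\varepsilon'$ in $\Gamma_j$ equals $\varphi_\varepsilon'(x)$. If it does not, that factor is locally constant. Either way, $\Gamma_j$ is $C$-Lipschitz in $s$ near the point considered.

Moreover, $\Gamma_j$ is Lipschitz and nonincreasing in $x$, with slope at most $-\delta$ in the strongly concave case. Split the difference quotient of $h_j$ between the two variables and pass to a subsequence. This gives the first formula in (3.4). The second follows because $H_j^\varepsilon$ is $C$-Lipschitz in $(t,z)$ and $|(v^0)'|\le C$.

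*Step 3: testing on circuits.* Decompose $u$ as in (2.4), in the subspace defined by the reservoirs at a limit. Each $c^k$ has its support inside that of $u$, so $c^k\in E$. By (3.3) and (3.4), each $c=c^k$ satisfies

$$\Big|\sum_ld_lu_lc_l-a\,h\cdot c\Big|\le\kappa,\qquad d_lu_lc_l\ge0\quad\forall l. \tag{3.5}$$

If $u_j\ne0$, one of these circuits has $c_j\ne0$. No cancellation is possible in the sum, so

$$d_j|u_j|\le\frac{|a|\,|h\cdot c|+\kappa}{|c_j|}. \tag{3.6}$$

If $u_j=0$, the left-hand side vanishes.

*Step 4: the marginal cost.* Put $\mu=\Psi''(P)/\Psi'(P)\ge0$. By (3.4),

$$a+\mu\,h\cdot u=\sigma_0,\qquad|\sigma_0|\le\sigma+\kappa.$$

Multiplying by $a$ gives

$$a^2\le|a|(\sigma+\kappa)-\mu\sum_k\alpha_k\,a\,h\cdot c^k. \tag{3.7}$$

In case (F), (3.5) shows that $a\,h\cdot c^k\ge0$ for every $k$. Hence $|a|\le\sigma$. Since $0<h_l\le\bar h_l+o(1)$, statement (i) follows from (3.4), (3.6) and (2.5).

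In case (V), if $\Psi$ is affine then $\mu=0$ and $|a|\le\sigma+\kappa$. Otherwise, consider the circuits with $a\,h\cdot c^k<0$. For each of them (3.5) gives

$$\sum_ld_lu_lc_l^k+|a|\,|h\cdot c^k|\le\kappa.$$

If one of these circuits has property (b), then $|h\cdot c^k|\ge\delta/2$ for small $\varepsilon$, and so $|a|\le C$. If none does, each has property (a) for some plant $l$. Then

$$\delta\,\alpha_k(c_l^k)^2\le d_lu_lc^k_l\le\kappa,$$

so $\alpha_k\le C$, and (3.7) yields $|a|\le\sigma+C$.

Thus $|a|\le C(1+\sigma)$ in all cases. Now (3.6) gives $d_j|u_j|\le C(1+\sigma)$, and (ii) follows from (3.4). $\square$

## 4. Smooth transition

We begin with fixed heads, where the bound is explicit.

**Theorem 2.** *Assume (F), and let $q$ be optimal. If plant $j$ reverses on $J$, then*

$$V(J)\ \ge\ \Lambda_j:=\log\frac{G_j+h_j^-}{G_j+h_j^+}. \tag{4.1}$$

**Proof.** Choose a compact interval $J_0\subset J$, a number $\eta>0$ and sets $B_\pm\subset J_0$ of positive measure such that $\pm q_j'\ge\eta$ on $B_\pm$. With the notation of Section 3, define

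$$D_l=H_l^\varepsilon(v_l)+h_l(q_l'-v_l)-H_l^\varepsilon(q_l')\ge0.$$

The set of competitors is convex. Differentiating $F^\varepsilon$ at $z^\varepsilon$ in the direction $q-z^\varepsilon$ therefore gives $-\int\pi h\cdot(q'-v)\ge0$. By the convexity of $\Psi$,

$$F^\varepsilon(q)-F^\varepsilon(z^\varepsilon)\ge\int_{J_0}\pi\sum_lD_l-\int_{J_0}\pi h\cdot(q'-v)\ge\int_{J_0}\pi D_j.$$

By (3.1), $\int_{J_0}D_j\to0$.

The tangent to $H_j^\varepsilon$ at $v_j$ lies above the graph at $0$. Hence

$$D_j\ge H_j^\varepsilon(0)+h_jq_j'-H_j^\varepsilon(q_j')\ge(h_j-h_j^\pm)\,q_j'-o(1)\qquad\text{on }B_\pm,$$

where the error is uniform. So there are times $t_\pm\in B_\pm$, depending on $\varepsilon$, such that

$$h_j(t_+)\le h_j^++o(1),\qquad h_j(t_-)\ge h_j^--o(1).$$

By Lemma 2(i), $|(\log(h_j+G_j^\varepsilon))'|\le\sigma$. Integrating between $t_-$ and $t_+$, and using (3.2), we obtain (4.1). $\square$

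For an isolated plant selling at price $\rho$, the threshold is $\log(h_j^-/h_j^+)$, the logarithm of the familiar round-trip price ratio. The effect of the network is to add $G_j$ to both slopes.

Theorem 2 also applies in discrete time. If $\rho$ and $P_d$ are constant on each period, averaging $z'$ over each period preserves admissibility and does not raise the cost. Every solution of the discrete model is therefore optimal for $(P)$.

**Theorem 3.** *Assume (V), (H2), and (H1) on $J$. Let $q$ be optimal, and let $C$ be a sufficiently large constant with the dependence specified before Lemma 2.*

*(i) If plant $j$ reverses on $J$, then*

$$2\inf w_j\le C\,(|J|+V(J)). \tag{4.2}$$

*(ii) If $R_j+\delta v^2/2$ is concave, then $\operatorname{Var}(q_j';J)\le C(|J|+V(J))$.*

*(iii) If $\Psi''>0$, the marginal cost $\pi_q=\rho\Psi'(P_q)$ along $q$ satisfies $\operatorname{Var}(\log\pi_q;J)\le C(|J|+V(J))$.*

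**Proof.** (i) Choose $J_0$ so that the plant reverses in its interior. For small $\varepsilon$, the function $v_j-f_j(\cdot,z^\varepsilon)$ takes values both above $\varepsilon$ and below $-\varepsilon$ on $J_0$. Otherwise its weak limit $q_j'-f_j(\cdot,q)$ would have only one sign there.

By Lemma 1, this function equals $\pm\varepsilon$ at some times $t_\pm$. At those times

$$h_j=\partial_vR_j(t,z^\varepsilon,f_j\pm\varepsilon)\mp w_j+O(\varepsilon).$$

Since $\partial_vR_j$ and $f_j$ are Lipschitz,

$$h_j(t_-)-h_j(t_+)\ge2\inf w_j-C|J|-O(\varepsilon).$$

By Lemma 2(ii), the left-hand side is at most $C\int_{J_0}(1+\sigma)$. Letting $\varepsilon\to0$ and using (3.2) proves (4.2).

(ii) Lemma 2(ii) bounds the variation of $v_j$ on $J_0$. Variation is lower semicontinuous under weak convergence, and $J_0\subset J$ is arbitrary.

(iii) By Lemma 2(ii) and Helly's theorem, a subsequence of the regularized marginal costs converges almost everywhere on $J_0$. Since $\Psi''>0$, the corresponding thermal powers converge almost everywhere to some $\bar P$.

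The functions $-H_j$ are convex in $v$. Weak lower semicontinuity on each measurable subset of $J_0$ therefore gives $\bar P\ge P_q$ almost everywhere. By (3.1),

$$\int_{J_0}\rho\Psi(\bar P)=\int_{J_0}\rho\Psi(P_q).$$

As $\Psi$ is strictly increasing, $\bar P=P_q$. The bound of Lemma 2(ii) now passes to the limit as in (ii). $\square$

Consider one plant with $H$ strictly increasing in $v$, with $\Psi''>0$, and with $\rho$ and $P_d$ continuous. Statement (iii) then shows that $q'$ is continuous. So both conclusions of Theorem 1 hold for a kink along $z'=f(t,z)$ under the hypotheses of Theorem 3.

**Corollary 1.** *Assume either (F) with $h_j^->h_j^+$, or (V) with $\inf w_j>0$, (H2), and (H1) on $(0,T)$.*

*(i) In any optimal schedule, the number of disjoint intervals on which plant $j$ reverses is at most $V((0,T))/\Lambda_j$ in the first case, and at most $C(T+V((0,T)))/(2\inf w_j)$ in the second.*

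*(ii) If $\rho$ and $P_d$ are also continuous, there is $\tau>0$ such that, in every optimal schedule, plant $j$ idles for at least time $\tau$ between pumping and generating. For fixed $Z$, the time $\tau$ is independent of $b$ and of the reservoir limits. In case (F) with Lipschitz data one may take*

$$\tau=\frac{\Lambda_j}{\operatorname{Lip}(\log\rho)+\beta\operatorname{Lip}(P_d)}.$$

*(iii) In the situation of (ii), imposing a changeover time of at most $\tau$ on plant $j$ changes neither the minimum cost nor the set of global minimizers.*

**Proof.** For (i), sum (4.1) or (4.2) over the intervals. For continuous data of bounded variation, $V(J)\to0$ uniformly as $|J|\to0$. Hence no interval shorter than some $\tau$ contains a reversal, which proves (ii). Finally, global minimizers of $(P)$ exist and all of them obey the changeover rule, which proves (iii). $\square$

In case (F), statement (iii) reduces the non-convex problem with such changeover rules to a convex one.

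## 5. Application to hydrothermal problems

### 5.1. The threshold is sharp

Let plant 1 have $H_1=Gv$ and $0\le v_1\le2$. It discharges into a reservoir of zero capacity with net inflow $-1$. Plant 2 draws from that reservoir, with $H_2=\min\{h^+v,h^-v\}$ and $|v_2|\le1$. Then $v_1=1+v_2$ and $G_2=G$.

Take $\Psi(P)=P$ and a continuous, strictly increasing price $\rho$. Choose $0<t_1<t_2<T$ and $K$ so that

$$\rho(t_1)(G+h^-)=K=\rho(t_2)(G+h^+).$$

Let $v_2$ equal $-1$, $0$ and $1$ on the three successive intervals. This schedule maximizes $\rho(H_1+H_2)-Kv_2$ at each instant, so it is optimal for its own end values. The plant reverses on every open interval containing $[t_1,t_2]$, and $V((t_1,t_2))=\Lambda_2$. Thus the constant in (4.1) cannot be increased.

### 5.2. Small oscillations can reverse a plant

Consider two reservoirs in cascade, with

$$S_1'=1-v_1,\qquad S_2'=v_1-v_2-1,\qquad 0\le S_i\le1,$$

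$$H_1=v_1,\quad 0\le v_1\le2,\qquad H_2=\min\{v_2,2v_2\},\quad|v_2|\le1.$$

Both reservoirs are empty at times $0$ and $T$. Let $\rho=1$, and fix $\Psi$ with $\Psi'>0$ and $\Psi''>0$ on $\mathbb R$ and $\Psi'(P)=P$ on $[3,4]$.

**Theorem 4.** *Let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0$. For this system there are arbitrarily short horizons $T$, and demands with modulus $\omega$ and arbitrarily small oscillation, such that plant 2 reverses on $(0,T)$ in every optimal schedule.*

**Proof.** Let $k\ge2$ and $\alpha=3/(k+1)$. Divide the horizon into $4k+1$ slots of small length $s$. On each slot, let $\vartheta$ be the symmetric tent of height 1 that vanishes at its ends.

We construct a schedule together with continuous functions $\pi$, $\lambda_2$ and $\lambda_1=\lambda_2+\pi$. Initially $\pi=3$ and $\lambda_2=6$. Unless stated otherwise, $v_1=1$, $v_2=0$, and $\pi$ and $\lambda_2$ stay constant.

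In the first slot take $v_2=-\alpha\vartheta$, which pumps the volume $W=\alpha s/2$ into reservoir 2. Then repeat the following four slots $k$ times.

1. Take $v_1=1-\alpha\vartheta$. This moves $W$ to reservoir 1.
2. While reservoir 2 is empty, raise $\pi$ and lower $\lambda_2$ linearly by $\alpha$.
3. Take $v_1=1+\alpha\vartheta$. This returns $W$ to reservoir 2.
4. While reservoir 1 is empty, lower $\pi$ linearly by $\alpha$.

In the last repetition, replace slot 4 by $v_2=\alpha\vartheta$, which empties reservoir 2. Finally, define

$$P_d=\pi+H_1(v_1)+H_2(v_2),$$

so that the thermal power and the marginal cost both equal $\pi$.

Each $\lambda_i$ is nonincreasing and decreases only while $S_i=0$. We have $\pi\le\lambda_2\le2\pi$ throughout, with $\lambda_2=2\pi$ during pumping and $\lambda_2=3+\alpha=\pi$ during generation. Hence $v_2$ maximizes $\pi H_2(v)-\lambda_2v$. Also $\pi H_1(v)=(\lambda_1-\lambda_2)v$ for every $v$. For any admissible $\tilde z$, it follows that

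$$F(\tilde z)-F(z)\ge\int_0^T\pi\sum_j[H_j(v_j)-H_j(\tilde v_j)]\ge\sum_i\int_0^T\lambda_i(\tilde S_i-S_i)'=\sum_i\int_0^T|\lambda_i'|\,\tilde S_i\ge0. \tag{5.1}$$

So the constructed schedule is optimal.

If $\tilde z$ is also optimal, equality holds throughout (5.1). Then $\tilde z$ has the same thermal power as $z$, and $\tilde v_2=0$ wherever $\pi<\lambda_2<2\pi$. These strict inequalities hold in the first slot of type 3. There $\tilde v=v$, so $\tilde S_2$ increases by $W$. Thus $\tilde S_1+\tilde S_2$ is positive at some time and vanishes at $0$ and $T$. Its derivative is $-\tilde v_2$, so plant 2 reverses.

By construction,

$$|P_d-4|\le2\alpha,\qquad |P_d(t)-P_d(t')|\le4\alpha\min\{1,|t-t'|/s\}.$$

For large $k$, choose $s$ with $\omega(s)=4\alpha$ and $s\to0$. By concavity, $P_d$ has modulus $\omega$. Moreover,

$$T\le12s/\alpha=48s/\omega(s)\longrightarrow0.\qquad\square$$

Each small oscillation of the price lowers the value of the water in the cascade a little further. These changes add up, and this is why total variation appears in Theorem 2.

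### 5.3. The role of the hypotheses

*Ties.* The constant in (4.2) must depend on the margin $\delta$ of (H2). In the previous construction take $s=\alpha^2$, so that $T\le12\alpha$. Add two plants that share a reservoir of zero capacity with inflow 2, and let

$$0\le v_3,v_4\le2,\qquad H_3=(1+e(t))v_3,\qquad H_4=v_4,\qquad e=12\alpha/\pi.$$

Then $3\alpha\le e\le4\alpha$ and $\operatorname{Lip}(e)\le4/3$. Choose $v_3=(4+4\alpha-P_d)/e\in[1/2,2]$, and prescribe the resulting end values.

With the *constant* demand $6+4\alpha$, the thermal power is again $\pi$. Since $\pi e$ is constant, $\int\pi(H_3+H_4)$ takes the same value for every admissible schedule. Hence (5.1) remains valid. Plant 2 therefore reverses within time $12\alpha$, although $V=0$ and all the bounds other than $\delta$ are uniform in $\alpha$.

*Resonance.* A plant below a reservoir of zero capacity must satisfy $z'=\iota(t)$. If $\iota$ crosses $f$ transversally, the plant reverses instantly. So (H1) cannot be omitted.

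*Head-dependent discharge limits.* Let plant 1, with $|z_1'|\le1$ and $z_1(T)=0$, feed the reservoir of plant 2. Replace the upper limit of plant 2 by $z_2'\le M(S_2)$, with $M$ Lipschitz and strictly increasing. Take the other limits large enough to be inactive. By comparison of scalar differential equations, the largest possible value of $z_2(T)$ is attained only when $z_1=\min\{t,T-t\}$. Prescribing that value forces plant 1 to reverse instantly. Corollary 1(ii) therefore does not extend to such limits without a further assumption.

## 6. Conclusions and future perspectives

Smooth transition holds in quantitative form for pumped-storage networks with reservoir limits and constant discharge limits, provided that demand and price are continuous and of bounded variation. For fixed heads and constant inflows, the threshold for a reversal is explicit and sharp, and it needs no non-degeneracy assumption. For variable heads, varying inflows and kinks along $z'=f(t,z)$, a minimum idle time holds under (H1) and (H2). In both settings, sufficiently short changeover times need not be imposed as constraints.

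The results bound reversals, and not the number of starts and stops within one mode. They do not cover limits on the thermal power, or the head-dependent discharge limits that arise from the power limits of [1] when the head varies. In view of the last example, it would be useful to find a controllability condition that restores a minimum idle time under such limits. Water travel times and transmission constraints also remain to be studied.
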